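# Composite Online-to-Nonconvex Conversion with Optimal Proximal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic minimization of a Lipschitz, possibly nonsmooth and nonconvex function plus a convex regularizer. Li, Tsuchiya, and Yamanishi recently found proximal Goldstein stationary points of such objectives with $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradients or $O(d\delta^{-1}\varepsilon^{-3})$ function values, for radius $\delta$, tolerance $\varepsilon$, and dimension $d$. These query rates are optimal, but their method solves a proximal subproblem for every gradient estimate. Under the same assumptions, we attain the same query rates with only $O(\delta^{-1}\varepsilon^{-3/2})$ proximal calls. This count has no logarithmic factor and depends on neither the noise nor the dimension. We also prove a matching lower bound for arbitrary randomized algorithms, even with exact gradients. It determines the high-dimensional proximal complexity up to a universal constant, jointly in $\delta$, $\varepsilon$, the Lipschitz constant, and the initial gap, unless $\delta$ is exponentially small in a power of $1/\varepsilon$.

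## 1 Introduction

**Table 1.** Cost of finding a $(\gamma,\delta,\varepsilon)$-PGSP (Definition 3.3), in terms of $d$ and $\delta,\varepsilon\in(0,1]$.

| Reference | Oracle | Queries to $f$ | Proximal calls |
|---|---|---|---|
| Chen et al. (2025, Theorem 2) | Zeroth-order | $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$ | $O(d^{1/2}\delta^{-1}\varepsilon^{-2})$ |
| Chen et al. (2025, Theorem 3) | Zeroth-order | $O(d^{3/2}\delta^{-1}\varepsilon^{-3})$ | $O(d\delta^{-1}\varepsilon^{-2})$ |
| Li et al. (2026) | First-order | $O(\delta^{-1}\varepsilon^{-3})$ | $O(\delta^{-1}\varepsilon^{-3})$ |
| Li et al. (2026) | Zeroth-order | $O(d\delta^{-1}\varepsilon^{-3})$ | $O(d\delta^{-1}\varepsilon^{-3})$ |
| **This work** (Theorem 4.4) | First-order | $O(\delta^{-1}\varepsilon^{-3})$ | $O(\delta^{-1}\varepsilon^{-3/2})$ |
| **This work** (Theorem 4.6) | Zeroth-order | $O(d\delta^{-1}\varepsilon^{-3})$ | $O(\delta^{-1}\varepsilon^{-3/2})$ |
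| **This work** (Theorem 5.1) | Either, even exact | Any polynomial number | $\Omega(\delta^{-1}\varepsilon^{-3/2})$ |

This paper concerns the composite problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f(x)=\mathbb E_\xi[F(x,\xi)].$$

Here $f$ is Lipschitz but need not be smooth or convex, and $h$ is proper, closed, and convex. An algorithm pays for queries to $f$ and for evaluations of the proximal operator of $h$. The second cost can dominate. It amounts to a singular value decomposition for the nuclear norm, and to a quadratic program for polyhedral constraints.

Li et al. (2026) settled the first cost. They extended the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023) and obtained proximal Goldstein stationary points (PGSPs) at the query rates that are optimal for $h=0$. Their learner solves a ball-constrained proximal problem in every round, and they leave the reduction of this overhead to future work. The earlier methods of Chen et al. (2025) take fewer proximal steps, at the price of suboptimal query counts. We therefore ask:

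> *How many proximal calls does Goldstein stationarity require, and can that number be attained together with the optimal query complexity?*

### 1.1 Contributions of this paper

Let $L$ be the Lipschitz constant of $f$, and let $\Delta$ bound the initial gap. Write

$$\Lambda:=\frac{\Delta}{\delta\varepsilon},\qquad \kappa:=\frac L\varepsilon,\qquad 
\mathsf P:=\Lambda\sqrt\kappa+\kappa\sqrt\Lambda=\frac{\Delta\sqrt L}{\delta\,\varepsilon^{3/2}}+\frac{L\sqrt\Delta}{\sqrt\delta\,\varepsilon^{3/2}}. \tag{1}$$

We show that the answer is $\Theta(\mathsf P)$, with no tradeoff against queries.

Our method, Sliding O2NC, retains the guarantees and query bounds of the two main theorems of Li et al. (2026) while making $O(\mathsf P)$ proximal calls (Theorems 4.4 and 4.6). This saves a factor $\varepsilon^{-3/2}$ with first-order access and $d\varepsilon^{-3/2}$ with zeroth-order access. Every call is an ordinary proximal evaluation, without an added ball constraint. In the zeroth-order query bound, we also replace their factor $\Delta+\delta L$ by $\Delta$.

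Conversely, every randomized algorithm needs $\Omega(\mathsf P)$ calls in high dimension, already when $h$ is the indicator of a compact convex set (Theorem 5.1). Both terms in (1) are thus necessary. The bound persists if one call may minimize $h$ plus an arbitrary strongly convex function. It is proved for $\gamma\le\delta/\varepsilon$ and $10^4\le\Lambda\le\exp(c\kappa^{2/5})$, where $c>0$ is a constant.

Sliding O2NC may query $f$ outside $\operatorname{dom}h$. The oracle model of Li et al. (2026) permits this, although their first-order method does not need it. Our output always lies in $\operatorname{dom}h$.

## 2 Related work

**Online-to-nonconvex conversion.** Cutkosky et al. (2023) proved the $\Theta(\delta^{-1}\varepsilon^{-3})$ stochastic rate for $h=0$, and Kornowski and Shamir (2024) obtained its zeroth-order analogue. Kornowski (2026) showed that exact gradients do not improve the rate of zero-respecting algorithms. Buzaglo and Kornowski (2026) develop O2NC for convex constraints with feasible queries. The closest work is Li et al. (2026), from which we adapt the local composite gap and the final shift of the output.

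**Skipping proximal steps.** Gradient sliding (Lan, 2016) separates the oracle costs of the smooth and nonsmooth parts of a convex objective. Thekumparampil et al. (2020) combined it with Moreau smoothing to minimize a Lipschitz convex function with $O(\varepsilon^{-1})$ projections. We use their combination, and our inner loop is a variant of Lan's. Their analyses use convexity of $f$ to bound its value at an averaged iterate, which is the step we replace. At $\delta=\varepsilon$, our exponent $5/2$ agrees with the upper bound of Lin et al. (2020) for nonconvex-concave minimax problems. That result requires smoothness and does not cover Lipschitz $f$.

**Lower bounds.** Dividing the links of a chain between two oracles goes back to Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The latter also use flat regions to resist randomized proximal algorithms. We follow Carmon et al. (2020) in using random rotations and a radial contraction. Chains nested inside a nonconvex chain appear in Li et al. (2021) and, for Goldstein stationarity with $\Lambda=O(\kappa^2)$, in Kornowski (2026). We know of no earlier lower bound that isolates proximal calls for PGSPs.

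## 3 Preliminaries

This section fixes the oracle models and the stationarity measures. Norms are Euclidean unless subscripted. We write $\mathbb B(x,r)$ for a closed ball, $\Pi_D$ for the projection onto $\mathbb B(0,D)$, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$.

### 3.1 Problem setting

We are given $x_1\in\operatorname{dom}h$ with $\Phi(x_1)-\inf\Phi\le\Delta$. A *proximal call* takes $z\in\mathbb R^d$ and $\gamma>0$ and returns

$$\operatorname{prox}_{\gamma h}(z)=\arg\min_y\Big\{h(y)+\frac{\|y-z\|^2}{2\gamma}\Big\}.$$

Access to $f$ follows one of two models.

**Assumption 3.1.** The function $f$ is differentiable and $L$-Lipschitz. Conditionally on the past, a query at any $y\in\mathbb R^d$ returns $g$ with $\mathbb E g=\nabla f(y)$ and $\mathbb E\|g\|^2\le G^2$, where $G\ge L$.

The moment conditions already make $f$ $G$-Lipschitz, so $L=G$ is always admissible. A differentiable Lipschitz function satisfies (Cutkosky et al., 2023, Proposition 2)

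$$f(x+v)-f(x)=\int_0^1\langle\nabla f(x+\omega v),v\rangle\,d\omega. \tag{2}$$

**Assumption 3.2.** Each $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz, with $\mathbb E[L(\xi)^2]\le L^2$. One sample $\xi$ can be evaluated at two points.

For $\mu>0$, let $H(x):=\min_y\{h(y)+\|y-x\|^2/(2\mu)\}$ be the Moreau envelope of $h$. It is convex and satisfies $H\le h$. Its gradient $\nabla H(x)=(x-\operatorname{prox}_{\mu h}(x))/\mu$ is $1/\mu$-Lipschitz and costs one proximal call. If $s\in\partial h(y)$, then $\nabla H(y+\mu s)=s$.

### 3.2 Goldstein-type stationarity

Let $\partial_\delta f(x)$ be the convex hull of all Clarke subgradients of $f$ at points of $\mathbb B(x,\delta)$. Let $G_{\gamma h}(x,g):=(x-\operatorname{prox}_{\gamma h}(x-\gamma g))/\gamma$.

**Definition 3.3** (Chen et al., 2025). A point $x\in\operatorname{dom}h$ is a $(\gamma,\delta,\varepsilon)$-PGSP if $\min_{g\in\partial_\delta f(x)}\|G_{\gamma h}(x,g)\|\le\varepsilon$.

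We work with a residual that does not involve $\gamma$:

$$\mathcal R_\delta(x):=\operatorname{dist}\big(0,\ \partial_\delta f(x)+\partial h(x)\big).$$

Part (i) of the next lemma is Lemma B.1 of Li et al. (2026).

**Lemma 3.4.** Let $x\in\operatorname{dom}h$.

(i) For every $\gamma>0$, $\min_{g\in\partial_\delta f(x)}\|G_{\gamma h}(x,g)\|\le\mathcal R_\delta(x)$.

(ii) If $x$ is a $(\gamma,\delta,\varepsilon)$-PGSP and $\gamma\le\delta/\varepsilon$, then some $x^+\in\mathbb B(x,\delta)\cap\operatorname{dom}h$ has $\mathcal R_{2\delta}(x^+)\le\varepsilon$.

*Proof.* For $g\in\partial_\delta f(x)$, put $v=G_{\gamma h}(x,g)$ and $x^+=x-\gamma v$. Then $v-g\in\partial h(x^+)$. For any $s\in\partial h(x)$, monotonicity gives $\langle g+s-v,v\rangle\ge0$, so $\|v\|\le\|g+s\|$. This proves (i). If $\|v\|\le\varepsilon$ and $\gamma\le\delta/\varepsilon$, then $\|x^+-x\|\le\delta$ and $g\in\partial_{2\delta}f(x^+)$. This proves (ii). ∎

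## 4 Sliding O2NC

This section presents the algorithm and bounds its cost in both oracle models.

### 4.1 Proposed conversion framework

Algorithm 1 decreases $f+H$ over $K$ blocks. A block has $n$ phases, each with one gradient of $H$ and $m$ stochastic gradients of $f$. Set

$$\alpha_i=\frac{2i-1}{n^2},\qquad A_i=\frac{i^2}{n^2},\qquad w_i=\frac{\alpha_i}m,\qquad T=nm.$$

Summing over $i\in[n]$ and $t\in[m]$, we have

$$\sum_{i,t}w_i=1,\qquad \sum_{i,t}w_i^2\le\max_iw_i\le\frac2T. \tag{3}$$

An accelerated method controls $H$ at a weighted average of its iterates. Since $f$ is nonconvex, Jensen's inequality says nothing about $f$ there. We instead walk to the average in increments $w_iu_{i,t}$ and query $f$ at a random point of each increment. By (2), the weighted linear losses then sum in expectation to the exact change in $f$. The weights are fixed in advance, so the walk can be performed online.

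**Algorithm 1: Sliding O2NC**

**Require:** $x_1$; positive reals $D,\mu,\eta$; integers $K,n,m,J$. Set $\beta=\eta/D$.

1. For $k=1,\dots,K$:
   - Set $p_0=c_0=0$.
   - For $i=1,\dots,n$:
     - Compute $s_i=\nabla H\big(x_k+(p_{i-1}+\alpha_ic_{i-1})/A_i\big)$.
     - Set $z_0=c_{i-1}$ and $p=p_{i-1}$.
     - For $t=1,\dots,m$:
       - Set $u_{i,t}=\Pi_D\big[(c_{i-1}+(m+t-1)z_{t-1}-\alpha_is_i/\beta)/(m+t)\big]$.
       - Draw $\omega\sim\mathsf{Unif}[0,1]$ and query $g_{i,t}$ at $y_{i,t}=x_k+p+\omega w_iu_{i,t}$.
       - Set $p\leftarrow p+w_iu_{i,t}$ and $z_t=u_{i,t}-\alpha_ig_{i,t}/(\beta(m+t))$.
     - Set $p_i=p$ and $c_i=z_m$.
   - Set $x_{k+1}=x_k+p_n$ and $\bar g_k=\sum_{i,t}w_ig_{i,t}$.
2. Draw $R\sim\mathsf{Unif}[K]$ and set $(x,\bar g)=(x_R,\bar g_R)$.
3. For $j=0,\dots,J$:
   - Set $\tau=D/(2^j\eta)$, $y=\operatorname{prox}_{(\tau+\mu)h}(x-\tau\bar g)$, and $s=(x-\tau\bar g-y)/(\tau+\mu)$.
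   - If $\|\bar g+s\|\le2^j\eta$ or $j=J$, **return** $y$.

Our first lemma plays the role of a regret bound. It holds for every realization of the gradients.

**Lemma 4.1.** If $n^2\ge4/(\mu\beta)$, then in each block, for all $u\in\mathbb B(0,D)$,

$$\sum_{i,t}w_i\langle g_{i,t},u_{i,t}\rangle+H(x_{k+1})\le\langle\bar g_k,u\rangle+H(x_k+u)+\beta D^2+\frac1{2\beta}\sum_{i,t}w_i^2\|g_{i,t}\|^2 .$$

The best comparator $u$ is measured by the local gap

$$\mathcal C(x,g):=-\frac1D\min_{\|u\|\le D}\big\{\langle g,u\rangle+H(x+u)-H(x)\big\}\ \ge0 .$$

Step 3 converts a small gap for $H$ into a small residual for $h$.

**Lemma 4.2.** Let $D=\delta/4$, $\mu\le\delta/(4L)$, and $2^J\eta\ge L$. For any $x,\bar g\in\mathbb R^d$ and $\tilde g\in\partial_Df(x)$, the output of Step 3 satisfies

$$\mathcal R_\delta(y)\le3\big(\eta+2\,\mathcal C(x,\bar g)+\|\bar g-\tilde g\|\big).$$

Both lemmas are proved in Appendix A. Lemma 4.2 allows $\mu$ of order $\delta/L$, because the displacement caused by smoothing is absorbed by the Goldstein radius. Making the smoothing error $\mu L^2$ as small as the per-block decrease $\delta\varepsilon$ would instead lead to $\delta^{-1}\varepsilon^{-2}$ calls.

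### 4.2 First-order complexity

In block $k$, let $\tilde g_k:=\sum_{i,t}w_i\nabla f(y_{i,t})$. By (3), the walk stays in $\mathbb B(x_k,D)$, so $\tilde g_k\in\partial_Df(x_k)$.

**Lemma 4.3.** Under Assumption 3.1, if $n^2\ge4/(\mu\beta)$, then

$$\mathbb E\,\mathcal C(x_R,\bar g_R)\le\frac{\Delta+\mu L^2/2}{DK}+\eta+\frac{G^2}{\eta T},\qquad \mathbb E\|\bar g_R-\tilde g_R\|\le G\sqrt{2/T}.$$

*Proof.* Condition on the history before $\omega$ is drawn. By (2), the mean of $w_i\langle g_{i,t},u_{i,t}\rangle$ is $f(x_k+p+w_iu_{i,t})-f(x_k+p)$. Over a block, these differences sum to $f(x_{k+1})-f(x_k)$. Minimize over $u$ in Lemma 4.1, take expectations, and use (3):

$$\mathbb E\big[(f+H)(x_{k+1})-(f+H)(x_k)\big]\le-D\,\mathbb E\,\mathcal C(x_k,\bar g_k)+\beta D^2+\frac{G^2}{\beta T}.$$

We have $(f+H)(x_1)\le\Phi(x_1)$. Since $f$ is $L$-Lipschitz,

$$f(x)+H(x)\ge\inf_y\Big\{\Phi(y)-L\|x-y\|+\frac{\|x-y\|^2}{2\mu}\Big\}\ge\inf\Phi-\frac{\mu L^2}2 .$$

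Summing over $k$ and dividing by $DK$ gives the first claim.

The errors $g_{i,t}-\nabla f(y_{i,t})$ are martingale differences with second moments at most $G^2$. Hence (3) gives $\mathbb E\|\bar g_k-\tilde g_k\|^2\le2G^2/T$ for each $k$, and the second claim follows. ∎

**Theorem 4.4.** Let Assumption 3.1 hold, and let $\delta>0$ and $0<\varepsilon\le\min\{L,\Delta/\delta\}$. Run Algorithm 1 with

$$\eta=\frac\varepsilon{21},\qquad D=\frac\delta4,\qquad\mu=\min\Big\{\frac\delta{4L},\frac\Delta{L^2}\Big\},$$

$$K=\Big\lceil\frac{6\Delta}{\delta\eta}\Big\rceil,\qquad n=\Big\lceil\sqrt{\frac{\delta}{\mu\eta}}\Big\rceil,\qquad m=\Big\lceil\frac{2G^2}{n\eta^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac L\eta\Big\rceil .$$

Then $\mathbb E\,\mathcal R_\delta(y)\le\varepsilon$, so $y$ is a $(\gamma,\delta,\varepsilon)$-PGSP in expectation for every $\gamma>0$. Every run uses

$$O\Big(\frac{\Delta G^2}{\delta\varepsilon^3}\Big)\ \text{stochastic gradients}\qquad\text{and}\qquad O(\mathsf P)\ \text{proximal calls}.$$

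Li et al. (2026, Theorem 4.4) assume a second moment $G^2$ and a variance $\sigma^2$. Using $G+\sigma$ for both of our constants $L$ and $G$ recovers their range of $\varepsilon$, their guarantee, and their query bound.

*Proof.* The parameters satisfy $n^2\ge4/(\mu\beta)$, $\mu L^2\le\Delta$, and $T\ge2G^2/\eta^2$. Lemma 4.3 bounds the expected gap by $5\eta/2$ and the expected estimation error by $\eta$. Lemma 4.2 then gives

$$\mathbb E\,\mathcal R_\delta(y)\le3(\eta+5\eta+\eta)=\varepsilon.$$

The PGSP guarantee follows from Lemma 3.4(i).

For the counts, note that $\Lambda,\kappa\ge1$ and $\delta/(\mu\eta)=21\max\{4\kappa,\kappa^2/\Lambda\}$. Thus $K=O(\Lambda)$ and $n=O(\sqrt\kappa+\kappa/\sqrt\Lambda)$. There are at most $Kn+J+1=O(\mathsf P)$ proximal calls. Since $n=O(\kappa)$, we have $T\le n+2G^2/\eta^2=O(G^2/\varepsilon^2)$, which bounds the $KT$ queries. ∎

### 4.3 Zeroth-order complexity

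Let $f_\rho(x)$ be the average of $f$ over $\mathbb B(x,\rho)$. We use the following known facts.

**Lemma 4.5** (see Kornowski and Shamir, 2024, Lemmas 4 and 7). Under Assumption 3.2, for every $\rho>0$, the function $f_\rho$ is differentiable and $L$-Lipschitz. It satisfies $|f_\rho-f|\le\rho L$ and $\partial_\nu f_\rho(x)\subseteq\partial_{\rho+\nu}f(x)$ for $\nu\ge0$. For $v$ uniform on the unit sphere and independent of $\xi$, the estimator

$$\frac d{2\rho}\big(F(y+\rho v,\xi)-F(y-\rho v,\xi)\big)v$$

has mean $\nabla f_\rho(y)$ and second moment at most $16\sqrt{2\pi}\,dL^2$.

**Theorem 4.6.** Let Assumption 3.2 hold, and let $\delta>0$ and $0<\varepsilon\le\min\{L,\Delta/\delta\}$. With this estimator and suitable parameters, Algorithm 1 returns $y$ with $\mathbb E\,\mathcal R_\delta(y)\le\varepsilon$ using

$$O\Big(\frac{dL^2\Delta}{\delta\varepsilon^3}\Big)\ \text{function values}\qquad\text{and}\qquad O(\mathsf P)\ \text{proximal calls}.$$

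*Proof.* Take $\rho=\min\{\delta/2,\Delta/L\}$. The initial gap of $f_\rho+h$ is at most $\Delta+2\rho L\le3\Delta$. Apply Theorem 4.4 to $f_\rho+h$ with radius $\delta/2$, gap $3\Delta$, Lipschitz constant $L$, and $G^2=16\sqrt{2\pi}\,dL^2$. The inclusion $\partial_{\delta/2}f_\rho(y)\subseteq\partial_\delta f(y)$ finishes the proof. ∎

## 5 Lower bound

This section shows that $\mathsf P$ cannot be reduced, even with stronger access to $h$. In a *generalized proximal call*, the algorithm submits a proper closed strongly convex function $\varphi$. It receives the minimizer of $\varphi+h$, or learns that this sum is identically $+\infty$. Such calls include ordinary proximal calls and the ball-constrained learner updates of Li et al. (2026).

**Theorem 5.1.** There is a universal constant $c>0$ with the following property. Suppose that

$$\Lambda\ge10^4,\qquad\kappa\ge100(\log_2\Lambda)^{5/2},\qquad d\ge\operatorname{poly}(\Lambda,\kappa)\log(Q+2),$$

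where $\operatorname{poly}$ is a fixed polynomial. Consider any randomized algorithm that makes at most $Q$ exact value-and-gradient queries to $f$, at arbitrary points, and fewer than $c\,\mathsf P$ generalized proximal calls.

Then there are an $L$-Lipschitz $f\in C^\infty(\mathbb R^d)$ and an indicator $h$ of a compact convex set containing $x_1=0$, with $\Phi(0)-\inf\Phi\le\Delta$, on which the algorithm fails. Specifically, with probability at least $3/4$, its output is not a $(\gamma,\delta,\varepsilon)$-PGSP for any $\gamma\le\delta/\varepsilon$.

By Markov's inequality, the bound also applies to methods whose expected PGSP residual is at most $\varepsilon/2$. Exact oracles satisfy Assumptions 3.1 and 3.2, so the proximal counts in Theorems 4.4 and 4.6 are both optimal. Some restriction on $\gamma$ is unavoidable, since every point of a bounded domain is a PGSP for large $\gamma$.

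The proof is in Appendix B. The instance has $M\asymp\Lambda$ blocks. Each is a path whose links belong alternately to $h$ and $f$, and crossing it takes $n$ proximal calls. Keeping the two ends of a path together, while one end is being pushed, requires a penalty of slope about $n$. We arrange that at most $m\asymp\min\{M,n^2\}$ blocks are pushed at once. The Lipschitz constraint then reads $n\sqrt m\lesssim\kappa$, which gives $Mn\asymp\mathsf P$. A binary search tree selects the block to push, and adds only $O(\log^{5/2}M)$ to the Lipschitz constant.

## AI use statement

This paper, including its proofs, was produced by the AI system Claude.

## Appendix A. Deferred proofs for Section 4

*Proof of Lemma 4.1.* Fix a phase $i$, write $c=c_{i-1}$, and drop $i$ from $u_{i,t}$ and $g_{i,t}$. The point $u_t$ minimizes

$$v\mapsto\alpha_i\langle s_i,v\rangle+\frac\beta2\|v-c\|^2+\frac{\beta(m+t-1)}2\|v-z_{t-1}\|^2$$

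over $\mathbb B(0,D)$. This function is $\beta(m+t)$-strongly convex. After dropping a nonnegative term on the left, we get

$$\alpha_i\langle s_i,u_t-u\rangle+\frac\beta2\|u_t-c\|^2\le\frac\beta2\Big(\|u-c\|^2+(m+t-1)\|u-z_{t-1}\|^2-(m+t)\|u-u_t\|^2\Big).$$

Expanding $\|u-z_t\|^2$ gives

$$\alpha_i\langle g_t,u_t-u\rangle=\frac{\beta(m+t)}2\big(\|u-u_t\|^2-\|u-z_t\|^2\big)+\frac{\alpha_i^2\|g_t\|^2}{2\beta(m+t)}.$$

Add these relations and average over $t\in[m]$. The terms $(m+t)\|u-z_t\|^2$ telescope, with $z_0=c_{i-1}$ and $z_m=c_i$. For $\bar u_i=m^{-1}\sum_tu_t$, convexity of the squared norm yields

$$\begin{aligned}&\sum_tw_i\langle g_t,u_t-u\rangle+\alpha_i\langle s_i,\bar u_i-u\rangle+\frac\beta2\|\bar u_i-c_{i-1}\|^2\\&\qquad\le\beta\big(\|u-c_{i-1}\|^2-\|u-c_i\|^2\big)+\frac1{2\beta}\sum_tw_i^2\|g_t\|^2 .\end{aligned} \tag{4}$$

Next put $\psi=H(x_k+\cdot)$, $v_0=0$, $v_i=p_i/A_i$, and $q_i=(p_{i-1}+\alpha_ic_{i-1})/A_i$. Then

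$$A_iv_i=A_{i-1}v_{i-1}+\alpha_i\bar u_i,\qquad v_i-q_i=\frac{\alpha_i}{A_i}(\bar u_i-c_{i-1}).$$

The affine function $l(v)=\psi(q_i)+\langle s_i,v-q_i\rangle$ lies below $\psi$. Also $\alpha_i^2/(\mu A_i)\le4/(\mu n^2)\le\beta$. Smoothness of $\psi$ therefore gives

$$\begin{aligned}A_i\psi(v_i)&\le A_il(v_i)+\frac\beta2\|\bar u_i-c_{i-1}\|^2\\&\le A_{i-1}\psi(v_{i-1})+\alpha_i\psi(u)+\alpha_i\langle s_i,\bar u_i-u\rangle+\frac\beta2\|\bar u_i-c_{i-1}\|^2 .\end{aligned} \tag{5}$$

Add (4) and (5) and sum over $i$. The claim follows from $A_0=0$, $A_n=1$, $v_n=p_n$, and $\|u-c_0\|\le D$. ∎

*Proof of Lemma 4.2.* In trial $j$ of Step 3, put $r=\|\bar g+s\|$ and $u=-\tau(\bar g+s)$. We have $s\in\partial h(y)$ and $x+u=y+\mu s$, so $\nabla H(x+u)=s$. By convexity,

$$\langle\bar g,u\rangle+H(x+u)-H(x)\le\langle\bar g+s,u\rangle=-r\|u\|.$$

Say that the trial fails if $r>2^j\eta$, or equivalently if $\|u\|>D$. The left side above is convex in $u$ and vanishes at $0$. Evaluating it at $Du/\|u\|$ shows that a failed trial has $\mathcal C(x,\bar g)\ge r>2^j\eta$.

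Now consider the returned trial. If it fails, then $r\le\mathcal C(x,\bar g)$. If it succeeds with $j\ge1$, the previous failure gives $r\le2\,\mathcal C(x,\bar g)$. If it succeeds with $j=0$, then $r\le\eta$. In all cases,

$$e:=r+\|\bar g-\tilde g\|\le\eta+2\,\mathcal C(x,\bar g)+\|\bar g-\tilde g\|.$$

Moreover, $\|\tilde g+s\|\le e$ and $\|s\|\le L+e$.

If $e>L$, then $\mathcal R_\delta(y)\le L+\|s\|\le3e$. If $e\le L$, then $r\le2^J\eta$, so the returned trial succeeded. It follows that

$$\|y-x\|\le\|u\|+\mu\|s\|\le D+2\mu L\le3\delta/4.$$

Thus $\tilde g\in\partial_\delta f(y)$, and $\mathcal R_\delta(y)\le e$. ∎

## Appendix B. Deferred proofs for Section 5

The notation of this appendix is independent of Algorithm 1.

### B.1 Construction

Fix integers $p\ge1$ and $n\ge2$, and set

$$M=2^p-1,\qquad N=Mn,\qquad m=\min\{M,256n^2\},\qquad\theta=\frac1{4n^{3/2}\sqrt M}.$$

**Paths.** Split $z\in\mathbb R^{2N}$ into $M$ consecutive blocks $(z_{j,1},\dots,z_{j,2n})$, with endpoints $a_j=z_{j,1}$ and $b_j=z_{j,2n}$. Let $\hat z$ be $z$ with every endpoint divided by $\sqrt n$. Define the links $r_{j,i}=\hat z_{j,i}-\hat z_{j,i+1}$ for $1\le i<2n$, and put

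$$\varrho_j(z)^2=\sum_{i\text{ even}}(|r_{j,i}|-\theta)_+^2,\qquad\varrho(z)=\Big(\sum_j\varrho_j(z)^2\Big)^{1/2}.$$

Thus $\varrho$ is the distance from the vector of even links to a cube. It is convex and $\sqrt2$-Lipschitz.

Let $w^j$ equal $(1,n^{-1/2},\dots,n^{-1/2},1)$ on block $j$ and zero elsewhere. All its links vanish, and $\|w^j\|\le2$. Write $\bar z=\sum_jb_jw^j$.

**Reward.** Arrange $[M]$ as a complete binary search tree. Node $j$ has height $\ell(j)\in[p]$, with leaves at height $1$, and left and right children $j^-$ and $j^+$. Define

$$W_0=0,\qquad B_\ell=6+\frac{W_{\ell-1}}{3\ell^2},\qquad W_\ell=W_{\ell-1}+(6+3\ell^2)B_\ell .$$

Then $W_\ell=2(1+\ell^{-2})W_{\ell-1}+36+18\ell^2$, and so

$$W_p\le2^p\prod_{\ell\ge2}(1+\ell^{-2})\sum_{\ell\ge1}\frac{36+18\ell^2}{2^\ell}\le2^p\cdot2\cdot144\le576M .$$

Put $e_j=(b_j-1)_+$. With $\ell=\ell(j)$, and with value $0$ for absent children, define

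$$V_j=6e_j+\max\big\{V_{j^-},\ V_{j^+}+6\ell^2(e_j-B_\ell/2)\big\}. \tag{6}$$

Let $V$ be the value at the root. It is a maximum of affine functions of $e$. Each has at most one nonzero coefficient per height, of size at most $12p^2$. Hence $V$ is $12p^{5/2}$-Lipschitz.

Suppose that $b_i\le B_{\ell(i)}+1$ for all $i$. Induction on the height gives $0\le V_j\le W_{\ell(j)}$. Since $6\ell^2(B_\ell/2-2)>W_{\ell-1}$,

$$\text{the maximum in (6) selects the left term if }e_j\le2,\text{ and the right term if }e_j\ge B_\ell-2. \tag{7}$$

**Gates.** For $j\in[M]$, let $\mathcal P_j$ be the search path of the key $j-\frac12$. It contains $j$, and also $j-1$ if $j>1$. Let $\sigma_{ij}=1$ for $i<j$ and $\sigma_{ij}=-1$ otherwise. With $\phi(t)=\max\{-1,\min\{1,t-4\}\}$, define

$$\chi_j(b)=\Big(\min_{i\in\mathcal P_j}\sigma_{ij}\phi(b_i)\Big)_+ .$$

For $j<j'$, the two searches separate at a common node $i$ with $j\le i<j'$. There $\chi_j(b)\le(-\phi(b_i))_+$ and $\chi_{j'}(b')\le(\phi(b'_i))_+$. If both are positive, their sum is at most $|b_i-b_i'|$. Each $\chi_j$ is also $1$-Lipschitz in $\ell_\infty$. Consequently,

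$$\chi(b)\text{ has at most one nonzero entry},\qquad\|\chi(b)-\chi(b')\|_1\le\|b-b'\|_\infty . \tag{8}$$

**The instance.** Put

$$q_j=a_j-e_j-2+5\chi_j,\qquad S(q)=\max_{I\subseteq[M],\,|I|\le m}\ \sum_{j\in I}q_j .$$

The function $S$ depends only on the positive parts of the $q_j$, and equals their sum when at most $m$ are positive. It is $\sqrt m$-Lipschitz in $\ell_2$ and $1$-Lipschitz in $\ell_1$. Finally, define

$$\Psi(z)=8n\sqrt m\,\varrho(z)-S(q)-V,$$

$$C_0=\big\{z:\ |r_{j,i}|\le\theta\text{ for odd }i,\ \ a_j\ge-1,\ \ -1\le b_j\le B_{\ell(j)}\ \text{ for all }j\big\}.$$

Adding the Lipschitz constants of the three terms shows that $\Psi$ is $L_*$-Lipschitz, where

$$L_*=18n\sqrt m+12p^{5/2}.$$

The set $C_0$ is a product of closed convex sets over the coordinate pairs $(2k-1,2k)$, $k\in[N]$. Each factor contains $[-\theta/2,\theta/2]^2$.

### B.2 Properties of the construction

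**Lemma B.1.** We have $\Psi(0)\le0$. Every $z\in C_0$ satisfies $\|z-\bar z\|\le2n\varrho(z)+1$ and $\Psi(z)\ge-581M$.

*Proof.* The first claim holds because $\varrho(0)=0$ and $S,V\ge0$.

For $z\in C_0$, summing links gives $|\hat z_{j,i}-b_j/\sqrt n|\le2n\theta+\sqrt n\varrho_j$. Block $j$ of $z-\bar z$ therefore has norm at most $\sqrt{3n}(2n\theta+\sqrt n\varrho_j)$. Hence

$$\|z-\bar z\|\le\sqrt3\big(n\varrho+2n^{3/2}\sqrt M\theta\big)\le2n\varrho+1.$$

At $\bar z$ we have $q_j\le5\chi_j-1$, so $S\le4$ by (8). The points $z$ and $\bar z$ share the same $b$. Thus $S\le4+\sqrt m(2n\varrho+1)$ at $z$, and $\Psi(z)\ge-4-\sqrt m-576M\ge-581M$. ∎

Write $z_{\le i}$ for $z$ with all coordinates after the $i$th set to zero.

**Lemma B.2.** Let $0\le k<N$. If $|z_l|\le\theta/2$ for all $l\ge2k+2$, then $\Psi(z)=\Psi(z_{\le2k+1})$.

*Proof.* An even link involves either two retained coordinates or two discarded ones. In the second case it contributes nothing to $\varrho$, before or after truncation.

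Let block $j$ contain coordinate $2k+2$. For $i\ge j$, both points have $e_i=0$ and $\phi(b_i)=-1$. So they have the same $e$, $V$, and $\chi$. For $i\le j$, the coordinate $a_i$ is retained, and $q_i$ is unchanged. For $i>j$, the node $i-1\in\mathcal P_i$ forces $\chi_i=0$, so $q_i=a_i-2<0$ at both points. Thus $S$ is unchanged too. ∎

Let $R_0=2\sqrt M\max_{\ell\le p}B_\ell+14n$.

**Lemma B.3.** For every $z\in C_0$ with $b_M\le2$, there is $w\ne0$ such that:

(a) $z+tw\in C_0$ for all small $t\ge0$;

(b) $\Psi(z'+tw)\le\Psi(z')-t\|w\|/2$ whenever $t\in[0,1]$ and both points lie in the open unit ball $\mathcal O$ around $z$;

(c) $\langle w,z\rangle<0$ if $\|z\|>R_0$.

*Proof.* **Case 1: $\|z-\bar z\|\ge14n$.** Take $w=\bar z-z$. Since $\bar z\in C_0$, (a) holds. Since $\|\bar z\|\le R_0-14n$, every $z$ with $\|z\|>R_0$ falls in this case and satisfies (c).

Convexity and Lipschitz continuity of $\varrho$, the identity $\varrho(\bar z)=0$, and Lemma B.1 give

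$$\begin{aligned}\varrho(z'+tw)-\varrho(z')&\le t\big(\varrho(z'+w)-\varrho(z')\big)\le-t\big(\varrho(z)-3\big)\\&\le-t\,\frac{\|w\|-7n}{2n}\le-\frac{t\|w\|}{4n}.\end{aligned}$$

The move leaves $b$ fixed. So $V$ is constant, and $S$ changes by at most $t\sqrt m\|w\|$. Hence $\Psi$ decreases by at least $t\sqrt m\|w\|$.

**Case 2: $\|z-\bar z\|<14n$.** Every $z'\in\mathcal O$ has $\|a'-b'\|<16n$. If $q'_i>0$ and $\chi'_i=0$, then $a_i'-b_i'>1$, which holds for fewer than $256n^2$ indices. By (8), at most $m$ entries of $q'$ are positive. Therefore

$$S(q')=\sum_i(q_i')_+\qquad\text{on }\mathcal O. \tag{9}$$

Walk down from the root using the values at $z$. At node $i$, turn right if $b_i=B_{\ell(i)}$, turn left if $b_i\le2$, and otherwise stop. If the walk stops, call that node $j$. If it does not, it is the search for some key $j-\frac12$, and $j\le M$ because $b_M\le2$.

In both situations, $j$ lies on the walk and $b_j<B_{\ell(j)}$. Hence $w=w^j$ satisfies (a). By (7), on $\mathcal O$ the difference $V-V_j$ depends only on proper ancestors of $j$. Also, $V_j-6e_j$ is nondecreasing in $e_j$, and $\varrho$ is constant along $w$. Split the segment in (b) into two parts.

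- Where $b_j'\ge1$, the reward $V$ grows at rate at least $6$. The difference $a_j'-e_j'$ is constant, so by (8), $S$ changes at rate at most $5$.
- Where $b'_j<1$, we have $b_j<2$, so the walk did not stop. Then $\chi_j=1$ throughout $\mathcal O$, and all other gates vanish. Hence $q_j'=a_j'+3>0$ grows at rate $1$, while $V$ and the other $q_i'$ are constant. By (9), $S$ grows at rate $1$.

On both parts, $\Psi$ decreases at rate at least $1\ge\|w\|/2$. ∎

### B.3 Proof of Theorem 5.1

**Parameters.** Rescaling arguments and values preserves $\Lambda$, $\kappa$, and $\gamma\varepsilon/\delta$. We may thus assume $\delta=\varepsilon=1/4$, so that $L=\kappa/4$ and $\Delta=\Lambda/16$.

Take the largest $p$ with $600M\le\Lambda/16$, and set

$$n=\Big\lfloor\max\Big\{\frac\kappa{144\sqrt M},\frac{\sqrt\kappa}{48}\Big\}\Big\rfloor .$$

The hypotheses give $1\le p\le\log_2\Lambda$, $M=\Theta(\Lambda)$, and $n\ge2$. Each term of $L_*$ is at most $\kappa/8$, so $L_*\le L$. Moreover, $N=Mn\ge c\,\mathsf P$ for a universal $c>0$. It suffices to defeat algorithms that make at most $N-1$ calls.

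**Embedding.** Let $\tilde\Psi$ be the convolution of $\Psi$ with a smooth probability density supported in $\mathbb B(0,\theta/(8L_*))$. It is smooth, $L_*$-Lipschitz, and within $1$ of $\Psi$. By Lemma B.2,

$$\tilde\Psi(z)=\tilde\Psi(z_{\le2k+1})\quad\text{if }|z_l|\le\theta/4\text{ for all }l\ge2k+2. \tag{10}$$

Fix a smooth $1$-Lipschitz radial map $\pi:\mathbb R^d\to\mathbb B(0,4R_0)$ that is the identity on $\mathbb B(0,3R_0)$. For $U\in\mathbb R^{d\times2N}$ with orthonormal columns $u_1,\dots,u_{2N}$, set

$$f(x)=\tilde\Psi(U^\top\pi(x)),\qquad C=\{x:\|x\|\le2R_0,\ U^\top x\in C_0\},$$

and let $h$ be the indicator of $C$. Then $f$ is $L$-Lipschitz. By Lemma B.1, the initial gap is at most $581M+2\le\Delta$.

**Nonstationarity.** We claim that

$$x\in C\ \text{ and }\ \langle u_{2N},x\rangle\le2\quad\Longrightarrow\quad\mathcal R_{1/2}(x)>1/4 . \tag{11}$$

Apply Lemma B.3 to $z=U^\top x$. If $\|x\|<2R_0$ or $\|z\|>R_0$, take $v=Uw$. Otherwise $x_\perp=x-Uz$ has norm at least $\sqrt3R_0$. In that case take $v=Uw-\|w\|x_\perp/\|x_\perp\|$, which satisfies $\langle v,x\rangle<0$.

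In each case, (a) and (c) show that $v$ is a feasible direction for $C$ at $x$. Also $U^\top v=w$ and $\|v\|\le\sqrt2\|w\|$. Feasibility gives $\langle s,v\rangle\le0$ for all $s\in\partial h(x)$. Averaging (b) under the convolution gives $\langle g,v\rangle\le-\|w\|/2$ for all $g\in\partial_{1/2}f(x)$. Thus $\|g+s\|\ge1/(2\sqrt2)$, proving (11).

**Information.** Fix the algorithm's random seed, and draw $U$ uniformly. Epoch $k\in\{0,\dots,N-1\}$ is the period after exactly $k$ generalized proximal calls. Consider a simulated run that answers queries in epoch $k$ using

$$f^k(x)=\tilde\Psi\big((U^\top\pi(x))_{\le2k+1}\big),$$

and answers the call ending that epoch using the set

$$C^k=\{x:\|x\|\le2R_0,\ (U^\top x)_{\le2k+2}\in C_0\}\supseteq C .$$

By induction, everything the algorithm submits or outputs in epoch $k$ is a function of $u_1,\dots,u_{2k+1}$. The answer $y$ that ends the epoch is a function of $u_1,\dots,u_{2k+2}$. Let $\mathcal E$ be the event that, in every epoch $k$,

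- $|\langle u_l,\pi(x)\rangle|\le\theta/8$ for each query or output $x$ and all $l\ge2k+2$;
- $|\langle u_l,y\rangle|\le\theta/8$ for all $l\ge2k+3$.

Given $u_1,\dots,u_i$, each later column is uniform on the unit sphere of a subspace of dimension at least $d-2N$. A uniform unit vector $u\in\mathbb R^{d'}$ satisfies $\Pr(|\langle u,v\rangle|>t\|v\|)\le2e^{-d't^2/2}$ (Ball, 1997, Lemma 2.2). Each epoch contributes at most $Q+2$ vectors, all of norm at most $4R_0$. Treating absent vectors as zero, a union bound gives

$$\Pr(\mathcal E^c)\le4N^2(Q+2)\exp\Big(-\frac{(d-2N)\theta^2}{2048R_0^2}\Big).$$

This is at most $1/4$ under the stated condition on $d$, since $N$, $R_0$, and $1/\theta$ are polynomially bounded in $\Lambda$ and $\kappa$.

On $\mathcal E$, (10) shows that $f=f^k$ near each query of epoch $k$. The product structure of $C_0$ shows that each answer $y$ lies in $C$. Since $y$ minimizes the submitted function over $C^k\supseteq C$, it is also the unique minimizer over $C$. A call that is infeasible for $C^k$ is infeasible for $C$ as well. Hence the simulated and true runs coincide on $\mathcal E$.

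Suppose that $\mathcal E$ holds and that the output $x$ is a $(\gamma,\delta,\varepsilon)$-PGSP with $\gamma\le\delta/\varepsilon$. Then $x\in C$, so $\pi(x)=x$ and $|\langle u_{2N},x\rangle|\le\theta/8$. Lemma 3.4(ii) gives $x^+\in C$ with $\|x^+-x\|\le1/4$ and $\mathcal R_{1/2}(x^+)\le1/4$. This contradicts (11).

For every seed, the algorithm therefore fails with probability at least $3/4$ over $U$. By averaging, some fixed $U$ makes it fail with probability at least $3/4$ over its seed. ∎
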